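# Exact Planning with Action-Triggered Observations in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When state observations are triggered by actions, each observation leaves the agent with a choice among infinite action-sequences. Existing methods truncate this choice or hand it to an oracle. We show that it can typically be made exactly. Fix any linear MDP that forgets its initial state at a geometric rate $\lambda$, fix any observation probabilities, and perturb the rewards and the discount factor by noise of size $\sigma$. With probability $1-p$, a single list of $\mathrm{poly}(d,1/\sigma,1/p,1/(1-\gamma))$ eventually periodic sequences contains an optimal sequence for every belief. The degree of the polynomial is independent of the dimension $d$.

For finite state spaces, an exactly optimal controller can be computed in polynomial time, although the unperturbed problem is undecidable. Under positivity conditions, the optimal policy can also be learned exactly from polynomially many episodes. Finally, suppose that the agent receives one of $Z$ noisy signals between observations, and that the discounted probability of missing an observation is below $1/2$. The structure and planning results then extend when $Z\lambda<1$, and this threshold is sharp.

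## 1 Introduction

A reinforcement learning agent often cannot see the state after every action, because sensors fail or measurements are costly. Ryabchenko and Mou [RM25] model this by Action-Triggered Sporadically Traceable MDPs (ATST-MDPs). Action $a$ reveals the next state with probability $\beta(a)$, an event they call a *data-burst*. They observe that a policy amounts to choosing, at each burst, an infinite sequence of actions to play until the next one. This leads to $\sqrt K$ regret over $K$ episodes. It also requires a maximization over $\mathcal A^{\mathbb N}$, which they delegate to an oracle and list as their first open problem.

Three questions lie behind that oracle.

1. **Structure.** Does an optimal policy have a short finite description?
2. **Computation.** Can it be found exactly and efficiently?
3. **Learning.** Can finitely many episodes identify it, although it makes infinitely many decisions?

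In the worst case even the optimal value is undecidable (Theorem 3.4). For dynamics that forget their initial state, we show that a small random perturbation makes all three answers positive.

**Related work.** Truncation gives near-optimal policies for intermittent [CL25] and paid [KN25] observations, and [KN25] gives a sufficient condition for a truncation to be exact. Threshold policies are optimal in certain restart problems [APZ26]. Finite-horizon planning with intermittent observations is NP-complete [Bov+26]. For general partially observable MDPs (POMDPs), Sondik [Son78] showed that *finitely transient* policies have piecewise linear values, while exact planning is undecidable [MHC03]. These results do not bound the size of an exactly optimal controller for a typical instance. Appendix A discusses the closest work in dynamics and the origins of our tools.

**Our contributions and paper organization:**

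- Section 2 defines the model, with optional signals between bursts, and the perturbation.
- Section 3 shows that, after logarithmically many rounds without a burst, the optimal action is a function of a logarithmically long window of history. Subsection 3.1 shows that the threshold $Z\lambda<1$ is sharp and that a perturbation is needed.
- Section 4 gives an exact polynomial-time planner, an inverse-polynomial action gap, and a fully online learner whose regret does not grow with $K$.

## 2 Problem Setting

### 2.1 Preliminaries and Notation

**The model.** The state space $\mathcal S$ is measurable, and $\mathcal A$ has $A\ge2$ elements. Action $a$ in state $s$ earns $r(s,a)$ and leads to $s'\sim\mathbb P(\cdot|s,a)$. Rewards are discounted by $\gamma\in(0,1)$. With probability $\beta(a)\in[0,1]$, a burst reveals $s'$. Write $\bar\beta=1-\beta$.

If there is no burst, the agent sees a signal $z$ from a set $\mathcal Z$ of size $Z$, drawn with probability $\mathbb O(z|s',a)>0$. **The model of [RM25] is the case $Z=1$.** Taking $\beta\equiv0$ gives an ordinary POMDP.

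**Assumption 2.1 (Linearity).** We have $\mathbb P(\cdot|s,a)=\langle\phi(s,a),\mu(\cdot)\rangle$ and $r(s,a)=\langle\phi(s,a),\theta_a\rangle$. Here $\phi(s,a),\theta_a\in\mathbb R^d$, $\|\phi(s,a)\|_2\le1$, and $\mu$ is a vector of signed measures with $\||\mu|(\mathcal S)\|_2\le\sqrt d$.

Unlike [RM25], we let the reward vector depend on the action. Write $\theta=(\theta_a)\in\mathbb R^D$ with $D=dA$. A *tabular* model has finite $\mathcal S$ and one-hot features, with $d=|\mathcal S|A$.

**Words and beliefs.** A *letter* is a pair $(a,z)$, and a *word* is a finite sequence of letters. For $Z=1$, letters are simply actions. Given a distribution $b$ on $\mathcal S$, let $b^w$ be the posterior of the current state after the burst-free history $w$. The norm $\|b-b'\|\le2$ is the total variation norm.

**Assumption 2.2 (Forgetting).** There are $C_0\ge2$ and $\lambda\in(0,1)$ such that $\|b^w-b'^w\|\le C_0\lambda^{|w|}$ for all $b,b',w$.

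For $Z=1$, this holds with $C_0=2$ if every action has Dobrushin coefficient at most $\lambda$. In particular, it holds for every tabular model with positive transition probabilities.

### 2.2 The Perturbation

The dynamics and $\beta$ are arbitrary and are never perturbed. An adversary chooses $\theta^0$ with $\|\theta^0_a\|_2\le\sqrt d$. Then $\theta$ is drawn uniformly from $\theta^0+[0,\sigma]^D$, where $0<\sigma\le1$. In a tabular model, this adds independent noise to each reward.

Let $\bar\gamma<1$ be an upper bound on $\gamma$. Fix $q\in(0,1)$ with $\bar\gamma\bar\beta(a)\le q$ for all $a$. We consider two regimes.

- **Regime I (no signals).** $Z=1$, and $\gamma$ is independent of $\theta$ and uniform on $[\bar\gamma-\sigma,\bar\gamma]\subset(0,1)$. Put $\rho=\max\{\lambda,q,1/2\}$.
- **Regime II (signals).** $Z\lambda<1$, $q<1/2$, and $\gamma=\bar\gamma$ is fixed. Put $\rho=\lambda$.

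Regime I allows every $\beta$, including actions that never trigger a burst. Regime II allows every discount factor when $\min_a\beta(a)>1/2$.

Write $\xi=(\theta,\gamma)$ and
$$N=\frac{d\,C_0}{\sigma(1-\bar\gamma)},\qquad \varepsilon_n=\rho^{n/3}.$$
Throughout, $C$ denotes a constant depending only on $(A,Z,\lambda,q)$, and $\Lambda$ denotes a quantity of the form $N^C$. Both may change from line to line.

### 2.3 Value-Functions and Locking

Let $V^*(b)$ and $Q^*(b,a)$ be the optimal values from belief $b$ under the given observation constraints. An action is *greedy* at $b$ if $Q^*(b,a)=V^*(b)$. It is *$\varepsilon$-greedy* if $V^*(b)-Q^*(b,a)<\varepsilon$. Acting greedily is optimal.

A *plan* $\boldsymbol a$ chooses actions as a function of the signals seen, until the first burst time $T$. For $Z=1$, a plan is an element of $\mathcal A^{\mathbb N}$. For $c\in\mathbb R^D$, define
$$K_c(b,\boldsymbol a)=\mathbb E\Big[\sum_{t=1}^{T}\gamma^{t-1}\langle\phi(s_t,a_t),c_{a_t}\rangle\Big].$$
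Let $V_c(b)$ be its supremum over all plans, and $Q_c(b,a)$ its supremum over plans starting with $a$. Put
$$c_a(\xi)=\theta_a+\gamma\beta(a)\int V^*\,d\mu. \tag{1}$$
The second term accounts for the value collected after a burst. Thus $K_{c(\xi)}$ is the action-sequence value-function $K^*=R+\mathbb PV^*$ of [RM25], and
$$V^*=V_{c(\xi)},\qquad Q^*=Q_{c(\xi)}. \tag{2}$$

**Definition 2.3 (Locking).** A word $w$ is *$\varepsilon$-greedy from $b$* if, for each $t$, its $t$-th action is $\varepsilon$-greedy at $b^{w_{<t}}$. Let $\mathcal L^\varepsilon(\xi)$ be the set of words that are $\varepsilon$-greedy from some belief.

A word $u$ is *ambiguous* if $\mathcal L^\varepsilon(\xi)$ contains two one-letter extensions of $u$ with different last actions. We call $\xi$ *$(n,\varepsilon)$-locked* if no word of length $n$ is ambiguous.

The set $\mathcal L^\varepsilon$ is closed under taking contiguous subwords. Each of its words can be extended greedily along any prescribed signals. Every suffix of an ambiguous word is ambiguous, so locking persists when $n$ increases or $\varepsilon$ decreases.

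A *finite-state controller* is a deterministic finite automaton that reads signals and revealed states and outputs actions.

## 3 Finite Optimal Controllers

Our main result is proved in Appendix B.

**Theorem 3.1 (Locking).** Under Assumptions 2.1 and 2.2, in either regime, for all $n\ge1$,
$$\Pr\big(\xi\text{ is not }(n,\varepsilon_n)\text{-locked}\big)\le N^Ce^{-n/C}.$$

**Corollary 3.2.** For each $p\in(0,1)$ there is $n\le C\log(N/p)$ such that the following hold with probability at least $1-p$.

1. After $n$ or more greedy rounds without a burst, the greedy action is unique and is a function $F$ of the last $n$ letters alone. Moreover, $V^*$ is a maximum of finitely many linear functions of the belief.
2. If $Z=1$, there is a set $\mathcal U$ of at most $A^n\le(N/p)^C$ eventually periodic sequences such that
$$V^*(b)=\max_{\boldsymbol a\in\mathcal U}K^*(b,\boldsymbol a)\quad\text{for every belief }b.$$
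For each of them, preperiod plus period is at most $A^n$.
3. A tabular model has an exactly optimal finite-state controller with at most $(N/p)^C$ states.

In particular, for every forgetting kernel with $Z=1$ and every $\beta$, a finite list suffices for Lebesgue-almost every $(\theta,\gamma)$.

The proof cannot be a union bound. A given long word rarely ends in a near-tie, but there are far too many words. We instead compare the growth rate of $\mathcal L^\varepsilon$ at several scales. The rate lies in a bounded interval, so it barely drops between some two consecutive scales.

At such a scale, a coarse rounding of $\xi$ determines a list of candidate words that is not much longer than the true list. If $\xi$ is not locked, a substantial fraction of the candidates exhibit a near-tie. The rounding would then let us guess an equation that $\xi$ satisfies far more accurately than the rounding determines $\xi$. This is unlikely.

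### 3.1 Necessity of the Hypotheses

The next two results are proved in Appendix C.

**Theorem 3.3 (The threshold is sharp).** In each case below, for every constant $\beta<1$, there is a nonempty open set of rewards almost none of which admits an optimal finite-state controller.

1. For any $Z\ge2$, $\lambda\in(1/Z,1)$ and $\gamma$, some two-state model satisfying Assumption 2.2 with rate $\lambda$.
2. For $Z=1$ and any $\gamma\le1/2$, some three-state model with two absorbing states, which corresponds to $\lambda=1$.

**Theorem 3.4 (Worst-case undecidability).** Fix rational $\gamma\in(0,1)$, a rational constant $\beta<1$, and $Z=1$. Given a rational tabular model, a state $s$ and a rational $v$, it is undecidable whether $V^*(s)>v$. This holds for fixed numbers of states and actions, with $C_0=2$ and $\lambda=1/2$.

## 4 Exact Planning and Episodic Learning

This section concerns tabular models. Running time counts arithmetic operations and comparisons on real numbers. Proofs are in Appendix D.

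### 4.1 Algorithm

The planner looks for a certificate of locking and then solves a finite MDP. Fix any reference belief $b_*$.

**Algorithm 1 (Lock-and-Solve).** Start from the least $n\ge1$ with $\|r\|_\infty C_0\lambda^n/(1-\gamma)\le\varepsilon_n/16$.

1. Estimate $V^*(b)-Q^*(b,a)$ to accuracy $\varepsilon_n/8$ for all $a$ and all $b=b_*^w$ with $|w|\le2n$.
2. Keep a word $w$ of length $n+1$ if, for some word $u$ of length $n$, all estimates along $w$ started from $b_*^u$ are at most $\varepsilon_n/2$.
3. If two kept words share their first $n$ letters but differ in their last action, increase $n$ by one and return to Step 1.
4. Let $F$ map the first $n$ letters of each kept word to its last action, and define $F$ arbitrarily elsewhere. By policy iteration, find the best policy that acts freely for $2n$ rounds after each observed state and then follows $F$ until the next burst.

### 4.2 Theoretical Guarantees

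**Theorem 4.1 (Exact planning).** Whenever Algorithm 1 stops, it returns an exactly optimal finite-state controller and its value. In either regime, for every $p\in(0,1)$, it stops within $(N/p)^C$ operations with probability at least $1-p$.

This is smoothed polynomial time in the sense of [BV06].

**Theorem 4.2 (Action gap).** In Regime I, with probability at least $1-p$, exactly one infinite sequence is $\Delta$-greedy from each state, where $\Delta=(p/N)^C$.

For learning we use the protocol of [RM25]. Initial states are adversarial, each round ends the episode with probability $1-\gamma$, and a burst also reveals the accumulated reward. The learner knows $\beta$, $\gamma$ and the parameters in the bound below. It knows neither $\mathbb P$ nor $r$.

**Theorem 4.3 (Exact learning).** In Regime I, suppose that $\beta(a)\ge\beta_0>0$ and $\mathbb P(s'|s,a)\ge\nu>0$ for all $s,a,s'$. There is a polynomial-time online learner that, with probability at least $1-p$ over the perturbation and the data, plays an exactly optimal policy in every episode after the first
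$$K_0=\frac{(N/p)^C}{\gamma^2\beta_0^2\nu}.$$
On this event, its regret is at most $2\|r\|_\infty K_0/(1-\gamma)$ for all $K$ simultaneously.

## 5 Discussion and Future Work

For typical forgetting models, the optimization over infinite action-sequences reduces exactly to a problem of polynomial size. When $q<1/2$, the same is true with noisy signals, provided that their rate $\log Z$ is below the forgetting rate $\log(1/\lambda)$.

Several limitations remain. The degree $C$ is independent of the dimension, but our proof makes it very large. We do not know whether the restriction $q<1/2$ is needed when $Z\ge2$, or whether $\gamma$ must be perturbed in Regime I. The boundary case $Z\lambda=1$ with $Z\ge2$ is also open. Finally, the structure theorem covers infinite state spaces, while the algorithms are tabular.

## A Additional Related Work

**Finite windows and learning.** Filter stability makes finite-window policies approximately optimal [KY22; GMR23], with a window that grows as the error shrinks. Theorem 3.1 gives zero error at a finite window. The regret bounds of [Che+23; RM25] are worst-case bounds of order $\sqrt K$, whereas Theorem 4.3 concerns perturbed instances.

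**Typical periodicity.** For $Z=1$, the greedy belief dynamics form a piecewise contraction. Typical periodicity is known for several families of such maps [NPR14; GP24]. The closest result is Chazelle's theorem on Markov influence systems [Cha18], also proved by controlling the growth of itineraries. There the partition consists of prescribed hyperplanes, and the constants may depend on the dimension. Our partition is defined implicitly by $V^*$, the degree of our bound is dimension-free, and for $Z\ge2$ the orbits branch. Periodicity theorems in ergodic optimization [Con16; HKL26] concern undiscounted objectives and infinite-dimensional perturbations.

**Borrowed ideas.** Smoothed analysis is due to [ST04]. Our choice of scale resembles the entropy decrement argument of [Tao16]. Lemma B.3 is a standard estimate of the kind used for Bernoulli convolutions [PS00]. Theorem 3.3(1) adapts Rabin's counting of cut-points [Rab63]. Theorem 3.4 follows the route of [MHC03], with an embedding in the style of [Tur69].

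## B Finite Optimal Controllers: Proofs

### B.1 Regularity

When $Z=1$ and $x$ is a finite word, $K_c(b,x)$ denotes the sum defining $K_c$, stopped after at most $|x|$ rounds.

**Lemma B.1.**

1. On the support of $\xi$, the functions $V^*$ and $Q^*$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $b$ and in $\xi$. Also, $K_{c(\xi)}(b,x)$ is $\Lambda$-Lipschitz in $b$.
2. Fix $\gamma$, write $c(\theta)$ for $c(\xi)$, and put $L=1+\sqrt D/(1-\bar\gamma)$. Each coordinate of $c$ is a difference of two convex $L$-Lipschitz functions on $\mathbb R^D$. Moreover,
$$\|\theta-\theta'\|_2\le L\|c(\theta)-c(\theta')\|_2 .$$

*Proof.* The value of a fixed policy is linear in $b$, linear in $\theta$ with gradient norm at most $1/(1-\gamma)$, and a power series in $\gamma$ with coefficients bounded by $\|r\|_\infty\le2\sqrt d$. Suprema preserve the resulting Lipschitz bounds. Since $\|c(\xi)\|_2\le\Lambda$, part 1 follows.

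Each $V^*(s)$ is convex in $\theta$. Splitting $\mu$ in (1) into positive and negative parts gives the decomposition in part 2. By (1) and (2),
$$\theta_a=c_a-\gamma\beta(a)\int V_c\,d\mu .$$
Since $V_c$ is $(1-\gamma)^{-1}$-Lipschitz in $c$, this expresses $\theta$ as an $L$-Lipschitz function of $c$. ∎

### B.2 A Fixed Near-Tie Is Unlikely

Let $\sigma/\delta$ be a positive integer. Partition the range of $\theta$ into cubes of side $\delta$. In Regime I, also partition the range of $\gamma$ into intervals of length $\delta$. The resulting pieces of the range of $\xi$ are called *cells*.

Put $\alpha=1$ in Regime I and $\alpha=(1-2q)/(4\sqrt d)$ in Regime II. Call $\xi=(\theta,\gamma)$ *flat* if, for this $\gamma$, some matrix $J$ satisfies
$$\|c(\theta')-c(\theta'')-J(\theta'-\theta'')\|_2\le\frac{\alpha}{4L}\|\theta'-\theta''\|_2$$
for all $\theta',\theta''$ in the cube of $\theta$. Flatness depends only on that cube and on $\gamma$.

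**Lemma B.2.**

1. $\Pr(\xi\text{ is not flat})\le\Lambda\sqrt\delta$.
2. Let $\Psi:\mathbb R^D\to\mathbb R$ be 1-Lipschitz. Suppose that some unit vector $e$ satisfies $\Psi(c+se)-\Psi(c)\ge\alpha s$ for all $c$ and all $s>0$. For fixed $\gamma$, the set $\{\theta:|\Psi(c(\theta))|\le t\}$ occupies at most a fraction $\Lambda t/\delta$ of any flat cube.

*Proof.* (1) Fix $\gamma$. Let $f$ be convex and $L$-Lipschitz. Put $\omega=\sqrt\delta$ and $G(\theta)=(f(\theta+\omega e_i)-f(\theta))/\omega$. At any point of differentiability $\theta'$, convexity gives
$$G(\theta'-\omega e_i)\le\partial_if(\theta')\le G(\theta').$$
The function $G$ is $(2L/\omega)$-Lipschitz. Hence the oscillation of $\partial_if$ on the cube of $\theta$ is at most
$$G(\theta)-G(\theta-\omega e_i)+4L\sqrt D\,\delta/\omega .$$
We have $|G|\le L$, and the laws of $\theta$ and $\theta-\omega e_i$ differ in norm by at most $2\omega/\sigma$. The expected oscillation is therefore at most $\Lambda\sqrt\delta$.

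Now apply Lemma B.1, Markov's inequality and a union bound. Outside an event of probability $\Lambda\sqrt\delta$, every entry of the Jacobian of $c$ has essential oscillation at most $\alpha/(4LD)$ on the cube. The cube is then flat, with $J$ the Jacobian at a typical point.

(2) Lemma B.1 and flatness give $\|Jw\|_2\ge\|w\|_2/(2L)$ for all $w$. So some unit vector $w$ satisfies $Jw=\kappa e$ with $\kappa\ge1/(2L)$. Within the cube, for $s>0$,
$$\Psi(c(\theta+sw))-\Psi(c(\theta))\ge\alpha\kappa s-\frac{\alpha s}{4L}\ge\frac{\alpha s}{4L}.$$
Each line parallel to $w$ thus meets the set in length at most $8Lt/\alpha$. The projection of the cube along $w$ has volume at most $\sqrt D\,\delta^{D-1}$. Fubini's theorem gives the claim. ∎

**Lemma B.3.** There are an integer $m\ge1$ and a constant $C$, depending only on $\rho$, with the following property. If $f(\zeta)=1+\sum_{t\ge1}f_t\zeta^t$ with all $|f_t|\le1$, then for all $y>0$,
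$$\mathrm{Leb}\{\zeta\in[0,\rho]:|f(\zeta)|\le y\}\le Cy^{1/m}.$$

*Proof.* Fix $\rho<R_1<R_2<1$ and $M=1/(1-R_2)$, so that $|f|\le M$ on $|\zeta|\le R_2$. By Jensen's formula, $f$ has at most $m=\lceil\log M/\log(R_2/R_1)\rceil$ zeros $\zeta_i$ in $|\zeta|<R_1$.

Divide $f$ by the Blaschke product $\prod_iR_1(\zeta-\zeta_i)/(R_1^2-\bar\zeta_i\zeta)$. The quotient $g$ has no zeros in that disc, and satisfies $|g|\le M$ and $|g(0)|\ge1$. Harnack's inequality for $\log(M/|g|)$ gives $|g|\ge1/C$ on $|\zeta|\le\rho$. Hence
$$|f(\zeta)|\ge C^{-1}\prod_i\big(|\zeta-\zeta_i|/2\big)$$
there. For small $y$, the set in question is therefore covered by $m$ intervals of length $Cy^{1/m}$. For other $y$, the bound is trivial. ∎

**Lemma B.4.** Fix a cell $\Gamma$ and a belief $b$.

1. In Regime I, let $x,x'$ be finite or infinite sequences with $x_1\ne x_1'$. For $t\ge1$,
$$\Pr\big(|K_{c(\xi)}(b,x)-K_{c(\xi)}(b,x')|\le t\delta^{2m+2},\ \xi\text{ flat}\ \big|\ \Gamma\big)\le\Lambda t\delta .$$
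2. In Regime II, let $a\ne a'$. For $t>0$,
$$\Pr\big(|Q^*(b,a)-Q^*(b,a')|\le t,\ \xi\text{ flat}\ \big|\ \Gamma\big)\le\Lambda t/\delta .$$

*Proof.* Let $e^a\in\mathbb R^D$ equal $\mu(\mathcal S)$ in block $a$ and zero elsewhere. Then $\|e^a\|_2\le\sqrt d$. Since $\langle\phi(s,a),\mu(\mathcal S)\rangle=1$, adding $e^a$ to $c$ pays one extra unit each time $a$ is played.

(1) The difference has the form $\langle\ell(\gamma),c\rangle$. Put $f(\gamma)=\langle\ell(\gamma),e^{x_1}\rangle$. This is the difference between the discounted counts of the action $x_1$ in the two sequences. Its constant term is $1$, and its coefficient of $\gamma^j$ is at most $(q/\bar\gamma)^j$ in absolute value.

Apply Lemma B.3 in the variable $\zeta=\rho\gamma/\bar\gamma$. It gives
$$\Pr\big(|f(\gamma)|\le\delta^{2m}\mid\Gamma\big)\le C\delta .$$
For every other $\gamma$ we have $\|\ell(\gamma)\|_2\ge\delta^{2m}/\sqrt d$. For such $\gamma$, the event implies $|\Psi(c)|\le\sqrt d\,t\delta^2$, where $\Psi(c)=\langle\ell,c\rangle/\|\ell\|_2$. Apply Lemma B.2(2).

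(2) Adding $se^a$ to $c$ raises $Q_c(b,a)$ by at least $s$. It raises $Q_c(b,a')$ by at most $sq/(1-q)$. Both functions are 2-Lipschitz in $c$, because $q<1/2$. So Lemma B.2(2) applies to $\Psi(c)=(Q_c(b,a)-Q_c(b,a'))/4$ and $e=e^a/\|e^a\|_2$. ∎

### B.3 Proof of Theorem 3.1

Let $\mathcal L^\varepsilon_n$ be the set of words of length $n$ in $\mathcal L^\varepsilon$. Every signal sequence occurs in it, so
$$h(n):=\frac1n\log\frac{|\mathcal L_n^{\varepsilon_n}(\xi)|}{Z^n}\in[0,\log A].$$
In Regime I, put $R=2m+2$. In Regime II, choose an integer $R\ge2$ with $(Z\rho)^R\le\rho^3$, which is possible because $Z\lambda<1$. Put $\eta=\log(1/\rho)/(60R)$.

**Lemma B.5.** For $n\ge1$, put $k=Rn$. Let $E_n$ be the event that $\xi$ is not $(3k,\varepsilon_{3k})$-locked and $h(3k)\ge h(n)-\eta$. Then $\Pr(E_n)\le\Lambda\rho^{n/2}$.

We first deduce the theorem and its corollary.

*Proof of Theorem 3.1.* Put $j_*=\lfloor\eta^{-1}\log A\rfloor+1$, $n_0=\lfloor n/(3R)^{j_*}\rfloor$ and $n_j=(3R)^jn_0$. We may assume $n_0\ge1$, since otherwise the bound is trivial.

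If $\xi$ is not $(n,\varepsilon_n)$-locked, it is not $(n_j,\varepsilon_{n_j})$-locked for any $j\le j_*$. The function $h$ cannot drop by more than $\eta$ at each of $j_*$ consecutive steps. So $E_{n_j}$ occurs for some $j<j_*$. This has probability at most $j_*\Lambda\rho^{n_0/2}\le N^Ce^{-n/C}$. ∎

*Proof of Corollary 3.2.* Choose $n$ so that the bound in Theorem 3.1 is at most $p$, and suppose that $\xi$ is locked. For $u\in\mathcal L_n^{\varepsilon_n}$, let $F(u)$ be the only action that can follow $u$. A greedy plan is determined by its first $n$ rounds and by $F$. There are finitely many such plans, and the value of each is linear in $b$.

For $Z=1$, the window of the last $n$ actions evolves deterministically in a set of size $A^n$. This gives part 2. For part 3, the controller stores the last observed state and the letters seen since, until there are $n$ of them. After that it stores only the window. ∎

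*Proof of Lemma B.5.* We may assume that $\rho^n\le N^{-C'}$ for a large constant $C'$ of our choice, since otherwise the bound is trivial. Take cells of side $\delta=\sigma/\lceil\sigma\rho^{-n}\rceil$, which lies in $[\rho^n/2,\rho^n]$. Write $\mathcal L=\mathcal L^{\varepsilon_{3k}}(\xi)$, and note that $\varepsilon_{3k}=\rho^k$. Below, ambiguity refers to $\mathcal L$.

**Step 1: a list that depends only on the cell.** Let $\hat\xi$ be the center of the cell $\Gamma$ containing $\xi$. By Lemma B.1, the gaps $V^*-Q^*$ at $\xi$ and at $\hat\xi$ differ by at most $\Lambda\delta\le\varepsilon_n/4$. Also $\varepsilon_{3k}\le\varepsilon_n/4$. Belief updates do not depend on $\xi$, so
$$\mathcal L\subset\mathcal L^{\varepsilon_n/2}(\hat\xi)\subset\mathcal L^{\varepsilon_n}(\xi). \tag{3}$$

A *block* is a concatenation of $R$ words from $\mathcal L_n^{\varepsilon_n/2}(\hat\xi)$. The set of blocks depends only on $\Gamma$. Let $X$ be its size, and put $Y=e^{3k\eta}$. By (3), every word of $\mathcal L_{3k}$ consists of three blocks, and $X\le Z^ke^{kh(n)}$. On $E_n$, therefore,
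$$|\mathcal L_{3k}|\ge X^3/Y. \tag{4}$$
On $E_n$ there is also an ambiguous word of length $k$.

We will define a set of *candidates* that depends only on $\Gamma$, and declare some of them *witnesses* for $\xi$. We prove two claims.

- **(A)** On $E_n$, at least a fraction $Z^{-k}/(32Y^{10})$ of the candidates are witnesses.
- **(B)** Each candidate satisfies $\Pr(\text{it is a witness},\ \xi\text{ flat}\mid\Gamma)\le\Lambda Z^{-k}\rho^n$.

Averaging (B) over the candidates and using (A) gives
$$\Pr(E_n,\ \xi\text{ flat})\le32Y^{10}\Lambda\rho^n=32\Lambda\rho^{n/2}.$$
Together with Lemma B.2(1), this proves the lemma.

**Step 2: Regime I.** A candidate is a triple $(u,v,v')$ in which $u$ is one block and each of $v,v'$ is two blocks. There are $X^5$ candidates. A witness is a candidate such that $uv,uv'\in\mathcal L$ and the first blocks of $v$ and $v'$ differ.

By Cauchy–Schwarz and (4), at least $|\mathcal L_{3k}|^2/X\ge X^5/Y^2$ candidates have $uv,uv'\in\mathcal L$. At most $X^4$ candidates have $v,v'$ with equal first blocks. If $X\ge2Y^2$, the fraction of witnesses is therefore at least $1/(2Y^2)$.

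If $X<2Y^2$, take an ambiguous word of length $k$ and extend its two continuations greedily. This produces a witness, so the fraction is at least $X^{-5}\ge1/(32Y^{10})$. This proves (A).

For (B), fix a candidate whose $v,v'$ have different first blocks. Write $v=yx$ and $v'=yx'$, where $y$ is their longest common prefix. Then $x_1\ne x_1'$ and $|x|=|x'|>k$. Put $b^\circ=b_*^{uy}$, for a fixed reference belief $b_*$.

If the candidate is a witness, then $x$ is $\rho^k$-greedy from some belief of the form $b^{uy}$. The Bellman equation reads
$$Q^*(b,a)=\mathbb E_{s\sim b}\langle\phi(s,a),c_a(\xi)\rangle+\gamma\bar\beta(a)V^*(b^a).$$
Unrolling it along $x$ gives
$$\big|V^*(b^{uy})-K_{c(\xi)}(b^{uy},x)\big|\le\frac{\rho^k}{1-q}+q^k\|V^*\|_\infty\le\Lambda\rho^k .$$
By forgetting, $\|b^{uy}-b^\circ\|\le C_0\rho^k$. So the same bound holds at $b^\circ$, with a larger $\Lambda$. The same argument applies to $x'$, and hence
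$$\big|K_{c(\xi)}(b^\circ,x)-K_{c(\xi)}(b^\circ,x')\big|\le\Lambda\rho^k\le2^R\Lambda\,\delta^{2m+2}.$$
The objects $b^\circ,x,x'$ depend only on the candidate. Lemma B.4(1) now gives (B).

**Step 3: Regime II.** A candidate is a word of three blocks, so there are $X^3$ candidates. A witness is a word of $\mathcal L_{3k}$ that has an ambiguous prefix with length in $[k,3k)$.

A word of $\mathcal L_{3k}$ that is not a witness is determined by its first block and its remaining signals. There are at most $XZ^{2k}$ such words. Put $H=X/Z^k$. By (4), the fraction of witnesses is at least $1/Y-1/H^2$. If $H\ge2Y$, this is at least $1/(2Y)$.

If $H<2Y$, extend an ambiguous word of length $k$ along all $Z^{2k}$ signal sequences. The fraction of witnesses is then at least $Z^{2k}/X^3\ge Z^{-k}/(8Y^3)$. This proves (A).

For (B), let $u$ be an ambiguous prefix with $|u|\ge k$. Two different actions $a,a'$ are then $\rho^k$-greedy at beliefs within $C_0\rho^k$ of $b_*^u$. Hence
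$$|Q^*(b_*^u,a)-Q^*(b_*^u,a')|\le\Lambda\rho^k .$$
For a fixed candidate, there are at most $2kA^2$ choices of $(u,a,a')$. By Lemma B.4(2), the probability in (B) is at most
$$\Lambda k\rho^{k-n}=\Lambda kZ^{-k}(Z\rho)^{Rn}\rho^{-n}\le\Lambda kZ^{-k}\rho^{2n}.$$
Since $k\rho^n\le C$, this proves (B). ∎

## C Necessity of the Hypotheses: Proofs

### C.1 Proof of Theorem 3.3

Both examples have actions $\pm1$, and rewards close to $r(s,a)=sa$. Put
$$g_s=r(s,1)-r(s,-1),\qquad g=\frac{g_1-g_{-1}}2,\qquad y^*=-\frac{g_1+g_{-1}}{2g}.$$
At a belief on $\{\pm1\}$ with mean $y$, the immediate advantage of action $1$ is $g(y-y^*)$. Each level set of $y^*$ lies in a hyperplane. It therefore suffices to show that only countably many values of $y^*$ admit an optimal finite-state controller.

**Part 1.** The states are $\pm1$. Under either action, the state flips with probability $(1-\lambda)/2$. Put $G(x)=\operatorname{artanh}(\lambda\tanh x)$. Then $G$ is bounded, odd, increasing and $\lambda$-Lipschitz, and $G'(0)=\lambda>1/Z$. Choose $x_0>0$ with $G(x_0)\ge x_0/Z$.

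Divide $I=[-x_0,x_0]$ into $Z$ equal intervals with centers $\omega_z$, and let $\mathbb O(z|s')\propto e^{s'\omega_z}$. By symmetry, the normalizing constant is the same for both states. In the coordinate $x=\operatorname{artanh}y$, signal $z$ updates the belief by
$$x\mapsto G(x)+\omega_z .$$
Thus Assumption 2.2 holds with rate $\lambda$.

The $Z$ images of $I$ cover $I$. So for every $n$, each point of $I$ is the image of a point of $I$ under some word of length $n$. By forgetting, every point of $I$ is a limit of beliefs reached with positive probability from an observed state.

Actions affect neither states nor observations. An optimal policy must therefore play $\operatorname{sign}(y-y^*)$ at every reachable belief with $y\ne y^*$. No policy can do so for two different thresholds in the interior of $\tanh I$. There are only countably many finite-state controllers, which proves the claim.

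**Part 2.** The states are $0,\pm1$, and the states $\pm1$ are absorbing. From state $0$, action $a$ stays with probability $3/4$ and moves to $-a$ otherwise. Let each reward be within $0.05$ of $sa$.

Start from state $0$ and follow the burst-free history. The mass $x_t$ at $0$ and the mean $y_t$ satisfy
$$x_t=(3/4)^t,\qquad y_0=0,\qquad y_{t+1}=y_t-a_tx_t/4 .$$
The immediate advantage of action $1$ is $g(y_t-y^*)+x_t(g_0+gy^*)$, where $g\ge1.9$ and $|g_0+gy^*|\le0.2$.

The two possible next beliefs are at distance $x_t/2$. Continuation values are $2.1$-Lipschitz in the belief and are discounted by $\gamma\le1/2$. Hence
$$\big|Q^*(b_t,1)-Q^*(b_t,-1)-g(y_t-y^*)\big|\le0.725\,x_t\le0.4\,gx_t .$$
An optimal sequence is greedy at every step, so $a_t=-1$ implies $y_t\le y^*+0.4x_t$.

Suppose that $y_\infty:=\lim y_t>y^*$. Then $a_t=1$ for all large $t$. If $a_t=1$ for all $t$, then $y_\infty=-1<y^*$. Otherwise, let $t$ be the last time with $a_t=-1$. Then
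$$y_\infty=y_t+x_t/4-3x_t/4<y^* .$$
Both cases are contradictions. The case $y_\infty<y^*$ is symmetric, so
$$y^*=-\tfrac14\sum_{t\ge0}a_t(3/4)^t .$$
A finite-state controller plays an eventually periodic sequence on the burst-free history. Such sequences give only countably many values of $y^*$. ∎

### C.2 Proof of Theorem 3.4

We use the following result of [BC03]. For some fixed $n\ge3$, it is undecidable whether $\pi M_wf>0$ for some binary word $w$. The input consists of rational $n\times n$ stochastic matrices $M_0,M_1$, a rational distribution $\pi$ and a rational vector $f$. Here $M_w$ is the product along $w$, and $f$ is the acceptance vector minus the cut-point. Rescale so that $\|f\|_\infty\le0.1$.

Take the states $(i,e)\in[n]\times\{\pm1\}$. For a row vector $x$ with $\|x\|_1\le1/2$, let $b_x(i,e)=(1+ex_i)/(2n)$. There are three kinds of action.

- A *letter* $a\in\{0,1\}$ pays $0$. It moves $(i,e)$ to $(j,e')$ with probability $(1+ee'M_a(i,j)/2)/(2n)$. It therefore maps $b_x$ to $b_{xM_a/(2n)}$.
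- *Stop* pays $ef_i$, which has mean $xf/n$ under $b_x$. The next state has law $b_0$.
- *Guess $s$* pays $1$ in state $s$ and $-1$ elsewhere. The next state has law $b_{\pi/2}$.

Every row of every transition matrix has the form $b_x$, so all entries are at least $1/(4n)$. Assumption 2.2 thus holds with $C_0=2$ and $\lambda=1/2$. With $q=\gamma(1-\beta)$, define
$$U(x)=\max\Big\{0,\ \sup_w\Big(\frac q{2n}\Big)^{|w|}\frac{xM_wf}{n}\Big\},\qquad v=\frac{(1-q)\big(1+qU(\pi/2)\big)}{1-\gamma},\qquad \kappa=\frac{\gamma\beta v}{1-q}.$$
Note that $U\le0.1$. We check that $V(s)=v$ and $V(b_x)=\kappa+U(x)$ solve the Bellman equation. Under this guess, an action leading to $b_{x'}$ has discounted continuation value $\kappa+qU(x')$.

At $b_x$, the best of the letters and stop has value $\kappa+U(x)$. A guess has mean reward at most $-1/2$ and is worse. At an observed state, the correct guess is best, and its value is $1+\kappa+qU(\pi/2)=v$.

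The Bellman equation has a unique bounded solution on this closed family of beliefs, so $V^*(s)=v$. Finally, $v>(1-q)/(1-\gamma)$ exactly when $\pi M_wf>0$ for some $w$. ∎

## D Planning and Learning: Proofs

### D.1 Proof of Theorem 4.1

**Approximate values.** Given $c$ with $\|c\|_2\le\Lambda$, backward induction over words of length $j$ computes $Q_c(b,a)$ within $\Lambda q^j$, using $\Lambda(AZ)^j$ operations. Consider the map that sends a function $V$ on $\mathcal S$ to $V_c|_{\mathcal S}$, where $c$ is formed from $V$ as in (1). It is a $\gamma$-contraction with fixed point $V^*$. Iterating its truncated version computes $Q^*(b,a)$ within $\varepsilon$ in $(N/\varepsilon)^C$ operations. This step does not use forgetting.

**Correctness.** Let $uw$ be greedy from some belief, with $|u|=n$ and $|w|=n+1$. Along $w$, the true beliefs are within $C_0\lambda^n$ of those started from $b_*^u$. By the choice of the initial $n$, the gaps at the latter beliefs are at most $\varepsilon_n/8$. Their estimates are at most $\varepsilon_n/4$, so $w$ is kept. When the algorithm stops, every greedy policy therefore follows $F$ after $2n$ burst-free rounds.

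Step 4 is a finite $\gamma$-discounted MDP. Its decision states are the pairs $(s,w)$ with $|w|<2n$, with rewards and transitions computed from the corresponding belief. When $|w|$ reaches $2n$, the process moves to a pair $(s',u)$, where $s'$ is drawn from the current belief and $u$ consists of the last $n$ letters. In such a pair only $F(u)$ is available. The hidden state and the window then evolve until a burst returns the process to a decision state.

Since $F$ ignores $s'$, each deterministic stationary policy of this MDP is a finite-state controller with the same value. A greedy policy is among them, so the output is optimal.

**Running time.** Every kept word lies in $\mathcal L^{\varepsilon_n}$. So the algorithm stops as soon as $\xi$ is $(n,\varepsilon_n)$-locked, if not earlier. By Theorem 3.1, it stops with $n\le C\log(N/p)$ with probability at least $1-p$. All sets above then have size at most $(N/p)^C$. Policy iteration solves a finite discounted MDP exactly in a number of operations polynomial in its size and $1/(1-\gamma)$ [Ye11]. ∎

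### D.2 Proof of Theorem 4.2

Choose $n\le C\log(N/p)$ so that $\xi$ is $(n,\varepsilon_n)$-locked with probability at least $1-p/2$. Take cells of side $\delta$, small enough that gaps vary by at most $\varepsilon_n/4$ within a cell and that $\Delta:=\delta^{2m+2}\le\varepsilon_n/4$. As in (3),
$$\mathcal L^\Delta(\xi)\subset\mathcal L^{\varepsilon_n/2}(\hat\xi)\subset\mathcal L^{\varepsilon_n}(\xi).$$

If $\xi$ is locked, then $\hat\xi$ is $(n,\varepsilon_n/2)$-locked. At most $A^n$ infinite sequences then have all their prefixes in the middle set. This list depends only on the cell, and it contains every $\Delta$-greedy sequence for $\xi$.

Suppose that two different sequences are $\Delta$-greedy from a state $s$. Write them as $yx$ and $yx'$ with $x_1\ne x_1'$, and let $b$ be the belief after playing $y$ from $s$. Unrolling the Bellman equation gives
$$|K^*(b,x)-K^*(b,x')|\le\Delta/(1-q).$$
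Apply Lemmas B.2(1) and B.4(1), with a union bound over $s$ and over pairs from the list. The probability that $\xi$ is locked and such a pair exists is at most
$$\Lambda\sqrt\delta+\Lambda A^{2n}\delta .$$
This is at most $p/2$ for a suitable $\delta\ge(p/N)^C$. A greedy sequence always exists, so the theorem follows. ∎

### D.3 Proof of Theorem 4.3

Let $\Delta$ be given by Theorem 4.2 with failure probability $p/2$. For $K_0$ episodes, the learner plays uniformly random actions.

If an episode survives its first two rounds and both produce bursts, the learner sees $s_2$, $a_2$, the exact reward $r(s_2,a_2)$, and a sample from $\mathbb P(\cdot|s_2,a_2)$. Whatever the past and the initial state, each pair $(s,a)$ is sampled in this way with probability at least $\gamma^2\beta_0^2\nu/A$. By Chernoff and Hoeffding bounds, with probability at least $1-p/2$ the learner obtains all rewards and an empirical kernel with
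$$\max_{s,a}\|\hat{\mathbb P}(\cdot|s,a)-\mathbb P(\cdot|s,a)\|\le\epsilon .$$
Here we may take $\epsilon=\Delta/N^{C'}$ for any constant $C'$, by enlarging the constant in $K_0$.

Under any policy, the laws of the first $t$ rounds in the two models differ in norm by at most $t\epsilon$. Hence $|\hat Q^*-Q^*|\le\Lambda\epsilon$ at every belief.

Now follow any action word from an observed state, and let $b$ and $\hat b$ be the true and estimated beliefs. Telescope $\hat b-b$ so that each one-step error is propagated by the true kernel. Each error is a signed measure of total mass zero, so Assumption 2.2 gives
$$\|\hat b-b\|\le C_0\epsilon/(1-\lambda),$$
uniformly in the length of the word. For large enough $C'$, it follows that $|\hat Q^*(\hat b,a)-Q^*(b,a)|\le\Delta/8$ after every history.

After episode $K_0$, the learner computes $\hat Q^*(\hat b,\cdot)$ within $\Delta/8$, as in Subsection D.1, and plays a maximizer. Every action it plays is $\Delta$-greedy in the true model. By Theorem 4.2, it plays the unique optimal sequence from every observed state. Only the first $K_0$ episodes contribute to the regret. ∎
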